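\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ev}{\mathrel{|\!\!\sim}}
\newcommand{\nev}{\mathrel{|\!\!\not\sim}}
\newcommand{\red}{\operatorname{red}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Rational Orderings and the Degrees of Inference Postulates\\
over Arithmetic and Predicate Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much noncomputability a set of postulates for nonmonotonic reasoning can
force. The underlying entailment is that of a consistent r.e.\ theory interpreting
Robinson arithmetic, or that of pure predicate logic in a finite relational signature
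with a binary symbol. The postulates are arbitrary universal conditions on finitely many
sentences and finitely many relations between sentences, the relations being invariant
under equivalence. We show that if the postulates can be realized at all, then the oracles
that enumerate some realization form one of three classes: all sets, the sets of PA
degree, or the sets that compute the halting problem. For finitely many postulates one can
decide which case holds. The proof reduces every realization to a finite table evaluated
on rational orderings of sentences. Over arithmetic, rational inference that is not
monotonic falls in the middle case. It has no effective proof system, but it can be
enumerated from an oracle too weak to test consistency.
\end{abstract}

\section{Introduction}

Since the work of Kraus, Lehmann and Magidor (\cite{KLM}, \cite{LM}), a form of
nonmonotonic reasoning has usually been specified by postulates. Postulates do not say how
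conclusions are to be produced. Georgatos \cite{Geo} addressed this for rational
inference. Improving on G\"ardenfors and Makinson \cite{GM}, he put rational inference
relations in bijection with {\em rational orderings\/} of sentences, and he generated both
from chains of theories. His aim was a notion of proof for rational inference.

A step of such a proof checks that the premise is consistent with a theory in the chain.
Over arithmetic or predicate logic this check is not effective. Georgatos also mentions,
in an example, a reasoner who omits the check and accepts whatever is derived sooner than
a contradiction, but his results are confined to deductively closed chains. He closes by
asking how far the use of orderings extends. This suggests two questions.

\begin{itemize}
\item Which sets of postulates can be met by a relation with finite, checkable proofs,
that is, by a recursively enumerable (r.e.) relation?
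\item When there is no such relation, what has to be added? Is it always a test for
consistency?
\end{itemize}

We answer both questions for every set of universal postulates in finitely many constants
and finitely many relations that respect equivalence. The underlying entailment may be any
consistent r.e.\ theory interpreting Robinson arithmetic, or pure predicate logic in a
finite relational signature with a binary symbol. A realizable set of postulates needs no
oracle, or exactly a PA degree (the degree of a completion of Peano arithmetic), or exactly
the halting problem. No other case occurs, and for a finite set of postulates the case can
be computed (Theorems~\ref{thm:arith} and~\ref{thm:pure}).

Rational orderings are the tool, even when the postulates have nothing to do with
rational inference. An ordering arranges the consistent Boolean combinations of some
sentences by plausibility, and a finite {\em table\/} says for which arrangements a
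relation holds. We extract a table from every realization. The weaker the oracle that
enumerates the realization, the stronger the closure property of the table. Conversely,
each closure property makes the table cheaper to evaluate. In the middle case the
evaluation is a version of the reasoner who does not wait for a contradiction.

Over arithmetic, the consequences for the familiar systems are as follows. Every r.e.\
rational inference relation is monotonic. Postulates that include the preferential rules
have an r.e.\ realization only if the preferential closure of a finite base already
satisfies them. On the other hand, any PA degree, even a low one, enumerates a rational
extension of any r.e.\ preferential relation with the same hard constraints. AGM revision,
with the belief set as an argument, needs the halting problem.

Earlier work measures particular formalisms, such as default logic \cite{Rei},
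circumscription \cite{Sch} and rule systems \cite{MNR}. More recently, Klumpp and Ribeiro
\cite{KR} showed that in non-finitary logics some AGM contractions are uncomputable, and
Mercier, Lopez-Wild and Spiegel \cite{MLS} proved limitative results for computable
probabilities on arithmetic. We ask for the cheapest realization, and we ask it for all
systems of postulates at once. Three of our ingredients are known. Universal sentences have
canonical models by the method of Ramsey \cite{Ram}, which applies to ordered Boolean
algebras through the Graham--Rothschild theorem (\cite{GR}, \cite{KPT}). Lemma~\ref{lem:cover}
relativizes the diagonal argument behind uniform finite precompleteness (\cite{Mon},
\cite{AS}). Lemma~\ref{lem:order} compares proofs in the manner of Rosser, with
truth-functional reasoning at each stage as in \cite{Ara}. To our knowledge the
classification is new, and in particular so is the gap between the PA degrees and the
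halting problem.

Section~\ref{sec:post} fixes the setting. Section~\ref{sec:ord} builds realizations from
orderings and tables, and Section~\ref{sec:ext} extracts tables from realizations.
Section~\ref{sec:spec} gives the classification and Section~\ref{sec:app} applies it.
Section~\ref{sec:con} concludes. The longer proofs are in the Appendix.

\section{Postulates and their realizations}
\label{sec:post}

Let $\mathcal L$ be the set of sentences of a first-order language with equality and a
finite signature. Throughout, $T$ is a consistent r.e.\ theory and $\vdash$ is derivability
from $T$. The words {\em theorem}, {\em consistent\/} and {\em equivalent\/} refer to
$\vdash$, and $B$ is the Boolean algebra of sentences modulo equivalence. A relation on
sentences is {\em invariant\/} if it respects equivalence.

We say that $\vdash$ {\em contains arithmetic\/} if $T$ interprets Robinson's $Q$. Every
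consistent finite extension of $T$ then does so too. We say that $\vdash$ is {\em pure\/}
if $T$ is empty and the signature is relational, with at least one binary symbol. In the
pure case there is a consistent sentence $q$ that interprets $Q$, for instance the axiom
of adjunctive set theory with extensionality (see \cite{TMR}).

\begin{definition}
A {\em vocabulary\/} consists of finitely many relation symbols and finitely many
constants. {\em Terms\/} are Boolean combinations of variables and constants. A {\em
postulate\/} is a Boolean combination of statements $s\vdash t$ and $R(t_1,\dots,t_r)$
about terms, with its variables read universally. A {\em system\/} $\Phi$ is any set of
postulates in one vocabulary.

A {\em structure\/} assigns sentences to the constants and invariant relations on
$\mathcal L$ to the relation symbols. It is a {\em realization\/} of $\Phi$ if it satisfies
all of $\Phi$. The {\em spectrum\/} of $\Phi$ is the class of sets $X\subseteq\omega$ such
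that, in some realization, all the relations are r.e.\ in $X$.
\end{definition}

A system may be infinite, and even nonrecursive. To require that a relation be recursive
in $X$, one adds a symbol for its complement.

\begin{table}[t]
\caption{Postulates for inference}\label{tab:rules}
\begin{center}\small
\begin{tabular}{ll}
if $\alpha\vdash\beta$ then $\alpha\ev\beta$ & (Supraclassicality)\\
if $\alpha\ev\beta$ and $\beta\vdash\gamma$ then $\alpha\ev\gamma$ & (Right Weakening)\\
if $\alpha\ev\beta$ and $\alpha\ev\gamma$ then $\alpha\ev\beta\land\gamma$ & (And)\\
if $\alpha\ev\beta$ and $\alpha\land\beta\ev\gamma$ then $\alpha\ev\gamma$ & (Cut)\\
if $\alpha\ev\beta$ and $\alpha\ev\gamma$ then $\alpha\land\beta\ev\gamma$ & (Cautious Monotonicity)\\
if $\alpha\ev\gamma$ and $\beta\ev\gamma$ then $\alpha\lor\beta\ev\gamma$ & (Or)\\[4pt]
if $\alpha\nev\neg\beta$ and $\alpha\ev\gamma$ then $\alpha\land\beta\ev\gamma$ & (Rational Monotonicity)\\
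if $\alpha\ev\beta$ then $\alpha\land\gamma\ev\beta$ or $\alpha\land\neg\gamma\ev\beta$ & (Negation Rationality)\\
if $\alpha\ev\bot$ then $\alpha\vdash\bot$ & (Consistency Preservation)\\
$\alpha\ev\beta$ or $\alpha\ev\neg\beta$ & (Excluded Middle)
\end{tabular}
\end{center}
\end{table}

An invariant relation $\ev$ is {\em preferential\/} if it satisfies the first six
postulates of Table~\ref{tab:rules}, and {\em rational\/} if it also satisfies Rational
Monotonicity. It is {\em nonmonotonic\/} if $\alpha\ev\beta$ and
$\alpha\land\gamma\nev\beta$ for some $\alpha,\beta,\gamma$. This can be expressed by a
postulate with three constants. The {\em hard constraints\/} of $\ev$ are the sentences
$\gamma$ with $\neg\gamma\ev\bot$.

Write $[n]=\{1,\dots,n\}$. A {\em partition\/} of length $n$ is a tuple
$\theta=(\theta_1,\dots,\theta_n)$ of sentences that are provably exhaustive and pairwise
exclusive. It is {\em proper\/} if each $\theta_i$ is consistent. A surjection
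$f:[m]\to[n]$ is {\em rigid\/} if the values $1,\dots,n$ make their first appearances in
this order. We use the following known facts.

\begin{description}
\item[F1] (Rosser; see \cite{Smu}.) Let $\vdash$ contain arithmetic. Then $T$ is
incomplete, and its set of theorems has the degree $0'$ of the halting problem. For
pairwise disjoint r.e.\ sets $I_1,\dots,I_k$ there is a recursive sequence of partitions
$\rho^e$ of length $k$ such that $\vdash\rho^e_i$ whenever $e\in I_i$.

\item[F2] (Pour-El and Kripke \cite{PK}.) If two entailments contain arithmetic, there is
an isomorphism between their algebras that is recursive on sentences in both directions.

\item[F3] (\cite{JS}, \cite{Joc}.) A set $X$ has {\em PA degree\/} if it computes a
complete consistent extension of Peano arithmetic. This holds iff $X$ computes a member of
every nonempty $\Pi^0_1$ subclass of $2^\omega$. For each $k\ge2$, it also holds iff $X$
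computes some $g:\omega\to[k]$ with $g(e)\ne\varphi_e(e)$ for all $e$, where $\varphi_e$ is
the $e$th partial recursive function. The sets of PA degree include $0'$ and some low sets,
and no recursive set.

\item[F4] (Graham and Rothschild \cite{GR}.) For all $n$ and $k$ there is $m$ with the
following property. If the rigid surjections $[m]\to[j]$, $j\le n$, are coloured with $k$
colours, then there is a rigid $h:[m]\to[n]$ such that, for rigid $g:[n]\to[j]$, the colour
of $g\circ h$ depends only on $j$. (The usual statement treats one $j$. Apply it $n$
times.)
\end{description}

\section{Realizations from orderings}
\label{sec:ord}

In this section and the next, the vocabulary has no constants. In this section $\vdash$ is
arbitrary.

\begin{definition}
Following \cite{GM} and \cite{Geo}, a {\em rational ordering\/} is a transitive relation
$\le$ on $\mathcal L$ such that $\alpha\vdash\beta$ implies $\alpha\le\beta$ (Dominance),
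and $\alpha\le\alpha\land\beta$ or $\beta\le\alpha\land\beta$ (Conjunctiveness). Write
$\alpha\approx\beta$ if $\alpha\le\beta\le\alpha$. We call the ordering {\em decisive\/}
if $\vdash\alpha\lor\beta$ and $\alpha\approx\beta$ together imply $\vdash\alpha$.
\end{definition}

A rational ordering is total, and a conjunction is tied with its least conjunct. One reads
$\neg\gamma<\neg\delta$ as ``$\gamma$ is more plausible than $\delta$''. In a decisive
ordering, two exclusive consistent sentences are never equally plausible.

Fix an arity $r$ and call the elements of $\{0,1\}^r$ {\em letters}. A word of length $n$
is a function from $[n]$ to letters. Let $W_r$ be the finite set of nonempty words without
repeated letters, and let $\red(w)$ be the word obtained from $w$ by keeping only the first
occurrence of each letter.

For an $r$-tuple $\bar\alpha$ and a letter $c$, the {\em cell\/} $\bar\alpha^c$ is the
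conjunction of the $\alpha_j$ with $c_j=1$ and the $\neg\alpha_j$ with $c_j=0$. A word $u$
{\em covers\/} $\bar\alpha$ if $\vdash\bigvee_{c\text{ in }u}\bar\alpha^c$, that is, if $u$
contains the letter of every consistent cell. Covering is an r.e.\ relation. For a
partition $\theta$ and a word $w$ of the same length, let $\theta[w]$ be the $r$-tuple
whose $j$th member is $\bigvee\{\theta_i:w(i)_j=1\}$. Its cell at $c$ is equivalent to
$\bigvee\{\theta_i:w(i)=c\}$.

\begin{definition}
Let $\le$ be decisive. The {\em profile\/} of $\bar\alpha$ is the word in $W_r$ that lists
the letters of its consistent cells, from the most plausible to the least.

A {\em table\/} $\tau$ assigns a set $\tau(R)\subseteq W_r$ to each relation symbol $R$ of
arity $r$. In the structure $B(\tau,\le)$, the relation $R$ holds of $\bar\alpha$ iff the
profile of $\bar\alpha$ lies in $\tau(R)$.

The table is {\em prefix-closed\/} if each $\tau(R)$ is closed under nonempty prefixes. It
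is {\em positive\/} if, whenever $u\in\tau(R)$, every word of $W_r$ whose letters all occur
in $u$ lies in $\tau(R)$.
\end{definition}

There are finitely many tables, and the positive ones are prefix-closed. Tables can be
tested on finite algebras. An $r$-tuple of subsets of $[n]$ is the same thing as a word $w$
of length $n$. Let $F_n(\tau)$ be the algebra of subsets of $[n]$, with $R$ holding of $w$
iff $\red(w)\in\tau(R)$. We say that $\tau$ {\em satisfies\/} $\Phi$ if every $F_n(\tau)$
does, with $\vdash$ read as inclusion.

\begin{lemma}\label{lem:local}
\begin{enumerate}
\item A subalgebra of $B(\tau,\le)$ with $n$ atoms is isomorphic to $F_n(\tau)$. So if
$\tau$ satisfies $\Phi$, then $B(\tau,\le)$ realizes $\Phi$.
\item Up to isomorphism, the subalgebras of $F_n(\tau)$ are the $F_j(\tau)$ with $j\le n$.
So $\tau$ satisfies a postulate with $v$ variables iff $F_{2^v}(\tau)$ does.
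\end{enumerate}
\end{lemma}

\begin{proof}
For Part 1, number the atoms so that $\neg\theta_1<\dots<\neg\theta_n$. For nonempty
$I\subseteq[n]$ we have $\neg\bigvee_{i\in I}\theta_i\approx\neg\theta_{\min I}$. Hence the
profile of $\theta[w]$ is $\red(w)$. For Part 2, number the atoms of the subalgebra by
their least elements. The consequences follow because $v$ elements generate a subalgebra
with at most $2^v$ atoms.
\end{proof}

\begin{example}\label{ex:first}
For one binary symbol $\ev$, let $\tau_1$ consist of the words in which the letter $10$ is
absent or is preceded by $11$. This table is prefix-closed but not positive. In
$F_n(\tau_1)$ we have $I\ev J$ iff $I$ is empty or $\min I\in J$. So $\tau_1$ satisfies
all the postulates of Table~\ref{tab:rules}, and $F_2(\tau_1)$ is nonmonotonic. In
$B(\tau_1,\le)$,
\[
\alpha\ev\beta\quad\text{iff}\quad\vdash\neg\alpha\ \text{ or }\ \neg\alpha<\alpha\to\beta .
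\]
This is the relation that \cite{Geo} attaches to $\le$.
\end{example}

To compute a profile one must know which cells are consistent. With a PA degree we can
arrange the cells correctly without knowing where the consistent ones end.

\begin{lemma}\label{lem:order}
\begin{enumerate}
\item There is a decisive ordering recursive in the set of theorems.
\item Let $X$ have PA degree. There is a total preorder $\sqsubseteq$ on $\mathcal L$,
recursive in $X$, in which the theorems form a final segment, and such that
``$\alpha\sqsubseteq\beta$ or $\vdash\beta$'' defines a decisive ordering $\alpha\le\beta$.
\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:upper}
In each of the following cases there is a decisive ordering $\le$ for which the relations
of $B(\tau,\le)$ are r.e.\ in $X$:
\begin{enumerate}
\item $X$ computes $0'$;
\item $\tau$ is prefix-closed and $X$ has PA degree;
\item $\tau$ is positive and $X$ is arbitrary.
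\end{enumerate}
\end{proposition}

\begin{proof}
In Case 1, take the ordering of Lemma~\ref{lem:order}.1. Then $X$ computes profiles. In
Case 3, take any decisive ordering. Then $R(\bar\alpha)$ holds iff some word of $\tau(R)$
covers $\bar\alpha$.

In Case 2, use Lemma~\ref{lem:order}.2. Given $\bar\alpha$, use $X$ to list all $2^r$
letters as a word $v$ along which the negations of the cells increase weakly in
$\sqsubseteq$. The inconsistent cells come last, and $\sqsubseteq$ agrees with $\le$ on
nontheorems. So the profile of $\bar\alpha$ is the shortest prefix of $v$ that covers
$\bar\alpha$. Since $\tau$ is prefix-closed, $R(\bar\alpha)$ holds iff {\em some\/} prefix
of $v$ covers $\bar\alpha$ and lies in $\tau(R)$. This condition is r.e.\ in $X$.
\end{proof}

\section{Tables from realizations}
\label{sec:ext}

We now show that nothing can do better than Proposition~\ref{prop:upper}. Call a set
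$Z\subseteq\mathcal L^n$ {\em closed under cases\/} if, for all
$\pi^1,\dots,\pi^k\in Z$ and every partition $\rho$ of length $k$, it contains the tuple
whose $l$th member is $\bigvee_i(\rho_i\land\pi^i_l)$. Two examples are $\mathcal L^n$ and
the set of partitions of length $n$.

\begin{lemma}\label{lem:cover}
Let $\vdash$ contain arithmetic, and let $X$ not have PA degree. Let
$Z\subseteq\mathcal L^n$ be closed under cases, and let
$U_1,\dots,U_k\subseteq\mathcal L^n$ be invariant and r.e.\ in $X$. If no $U_i$ includes
$Z$, then their union does not include $Z$.
\end{lemma}

\begin{proof}
We may assume $k\ge2$. Pick $\pi^i\in Z\setminus U_i$. Apply F1 to the sets
$I_i=\{e:\varphi_e(e)=i\}$, and let $\theta^e\in Z$ be defined by cases from
$\pi^1,\dots,\pi^k$ and $\rho^e$. If $\varphi_e(e)=i$, then $\theta^e$ is equivalent to
$\pi^i$, so $\theta^e\notin U_i$. If the union included $Z$, then $X$ could find, for each
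$e$, an index $g(e)$ with $\theta^e\in U_{g(e)}$. We would have $g(e)\ne\varphi_e(e)$ for
all $e$, contrary to F3.
\end{proof}

\begin{theorem}\label{thm:extract}
Let $\vdash$ contain arithmetic, and take a structure without constants whose relations
are r.e.\ in $X$.
\begin{enumerate}
\item There is a table $\tau$ such that every $F_n(\tau)$ embeds in the structure.
\item If $X$ does not compute $0'$, then $\tau$ can be chosen prefix-closed.
\item If $X$ does not have PA degree, then $\tau$ can be chosen positive.
\end{enumerate}
\end{theorem}

The table $\tau$ satisfies every postulate that holds in the structure, since postulates
are universal. Part 3 comes from Lemma~\ref{lem:cover}. The idea of Part 2 is that $X$
cannot recognize consistency. We can therefore keep splitting off consistent cases that
support no more assertions than they would if they were inconsistent. We then apply F4 to
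truncated surjections, which keeps track of the order in which the cases were split off.

\section{The spectrum of a system}
\label{sec:spec}

Let $\mathbf A$ be the class of all sets, $\mathbf P$ the class of sets of PA degree, and
$\mathbf H$ the class of sets that compute $0'$. By F3,
$\mathbf A\supsetneq\mathbf P\supsetneq\mathbf H$.

\begin{theorem}\label{thm:arith}
Let $\vdash$ contain arithmetic. The spectrum of every system $\Phi$ is $\mathbf A$,
$\mathbf P$, $\mathbf H$ or empty. It is the same for all entailments that contain
arithmetic, and it can be computed from $\Phi$ when $\Phi$ is finite. If $\Phi$ has no
constants, the spectrum is
\begin{itemize}
\item $\mathbf A$, if a positive table satisfies $\Phi$;
\item $\mathbf P$, if a prefix-closed table does, but no positive one;
\item $\mathbf H$, if some table does, but no prefix-closed one;
\item empty, if no table does.
\end{itemize}
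\end{theorem}

\begin{proof}
Suppose first that there are no constants. In each of the four cases the spectrum includes
the stated class, by Lemma~\ref{lem:local}.1 and Proposition~\ref{prop:upper}. It is
included in that class by Theorem~\ref{thm:extract}. The four conditions do not depend on
$T$, and for finite $\Phi$ they are decidable by Lemma~\ref{lem:local}.2.

Now let the constants be $d_1,\dots,d_m$. For each nonempty $S\subseteq\{0,1\}^m$ we define
a system $\Phi_S$ without constants. Replace each variable $x$ by variables $x^c$,
$c\in S$. For a term $t$, obtain $t^c$ by putting $x^c$ for $x$, and $\top$ or $\bot$ for
$d_j$ according as $c_j$ is $1$ or $0$. Replace $s\vdash t$ by the conjunction of the
statements $s^c\vdash t^c$. Replace $R(t_1,\dots,t_r)$ by a new symbol of arity $r|S|$
applied to all the $t_i^c$. A realization of $\Phi_S$ is then the same as a model of $\Phi$
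on the product algebra $B^S$ in which $d_j$ is the element $(c_j)_{c\in S}$.

Let $\bar\delta$ be an $m$-tuple whose consistent cells are exactly those with letters in
$S$. Such tuples exist, since $B$ is atomless by F1. The algebra $B$ is recursively
isomorphic to the product of the algebras of the theories $T+\bar\delta^c$, $c\in S$. By F2
each factor is recursively isomorphic to $B$. This gives a recursive isomorphism
$B\to B^S$ that sends $\delta_j$ to $(c_j)_{c\in S}$. So $X$ enumerates a realization of
$\Phi$ with constants $\bar\delta$ iff $X$ is in the spectrum of $\Phi_S$. The spectrum of
$\Phi$ is therefore the union of the spectra of the finitely many $\Phi_S$. As the four
classes form a chain, this union is the largest of these spectra.
\end{proof}

Pure predicate logic has decidable finite extensions, so a system may be cheaper there.
The possible spectra are nevertheless the same.

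\begin{theorem}\label{thm:pure}
Let $\vdash$ be pure. The spectrum of every system $\Phi$ is $\mathbf A$, $\mathbf P$,
$\mathbf H$ or empty, and it can be computed from $\Phi$ when $\Phi$ is finite.
\end{theorem}

\section{Preferential and rational inference}
\label{sec:app}

We begin with the systems that have proofs. The {\em preferential closure\/} of a set of
assertions $\alpha\ev\beta$ is the least preferential relation that contains it. The
closure of an r.e.\ set is r.e.

\begin{example}\label{ex:pref}
Let $\delta$ and $\neg\delta$ be consistent. Put $\alpha\ev\beta$ iff $\alpha\vdash\beta$
or $\delta\vdash\alpha\land\beta$. This relation is preferential and r.e. It is
nonmonotonic, since $\top\ev\delta$ and $\neg\delta\nev\delta$.
\end{example}

Lehmann and Magidor introduced rational closure because they found preferential closure
too weak. Over arithmetic, no effective proof system can secure further postulates than
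preferential closures do.

\begin{theorem}\label{thm:closure}
Let $\vdash$ contain arithmetic. Let $\Phi$ be a system, possibly with constants, whose
only relation symbol is $\ev$ and which includes the preferential postulates. Then $\Phi$
has an r.e.\ realization iff it is realized by the preferential closure of a finite set of
assertions.
\end{theorem}

In particular Negation Rationality is out of reach, and for this no other postulate is
needed.

\begin{proposition}\label{prop:nr}
Let $\ev$ be invariant, satisfy Negation Rationality, and be r.e.\ in a set that does not
have PA degree. If $T+\alpha$ is consistent and interprets $Q$, then $\alpha\ev\beta$
implies $\alpha\land\gamma\ev\beta$ for all $\beta$ and $\gamma$.
\end{proposition}

\begin{proof}
Let $\alpha\ev\beta$. The sets $\{\theta:\alpha\land\theta\ev\beta\}$ and
$\{\theta:\alpha\land\neg\theta\ev\beta\}$ are invariant over $T+\alpha$, and their union
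is $\mathcal L$. By Lemma~\ref{lem:cover}, one of them is $\mathcal L$. Take
$\theta=\gamma$ or $\theta=\neg\gamma$ accordingly.
\end{proof}

\begin{corollary}\label{cor:rat}
Let $\vdash$ contain arithmetic. A set $X$ enumerates some nonmonotonic rational inference
relation iff $X$ has PA degree. In particular, every r.e.\ rational inference relation is
monotonic.
\end{corollary}

\begin{proof}
A rational relation satisfies Negation Rationality: use Cautious Monotonicity if
$\alpha\ev\neg\gamma$, and Rational Monotonicity otherwise. So necessity follows from
Proposition~\ref{prop:nr}, the case of inconsistent $\alpha$ being trivial. Sufficiency
follows from Example~\ref{ex:first} and Proposition~\ref{prop:upper}.2.
\end{proof}

A PA degree is also enough when the relation has to respect a given conditional base,
which may be infinite.

\begin{theorem}\label{thm:extend}
Let $\vdash$ be derivability from any consistent r.e.\ theory, let $\ev$ be an r.e.\
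preferential relation, and let $X$ have PA degree. Then $\ev$ is contained in a rational
relation that is r.e.\ in $X$ and has the same hard constraints.
\end{theorem}

\begin{example}\label{ex:pure}
Let $\vdash$ be pure and let $M$ be a finite model. Put $\alpha\ev\beta$ iff
$\alpha\vdash\beta$ or $M\models\alpha\land\beta$. This is the ranked consequence operator
of the chain $\emptyset\subseteq\mathrm{Th}(M)$, so it is rational \cite{Geo}. It is r.e.\
and nonmonotonic. If we add Consistency Preservation and Excluded Middle to the rational
postulates, the spectrum becomes $\mathbf P$. Indeed, $\{\beta:q\ev\beta\}$ is then a
complete consistent extension of $q$. It is recursive in any $X$ that enumerates it, and so
$X$ has PA degree by F1 and F3. Example~\ref{ex:first} gives the converse. The same
argument, with $\top$ for $q$, applies over arithmetic.
\end{example}

\begin{example}\label{ex:agm}
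Treat revision as a ternary relation $\beta\in\psi*\alpha$. The AGM postulates amount to
two conditions (see \cite{GM}). For fixed $\psi$, the relation between $\alpha$ and $\beta$
is rational and preserves consistency. For consistent $\psi\land\alpha$, it holds iff
$\psi\land\alpha\vdash\beta$. Full meet revision realizes this system. For consistent
$\alpha$, the postulates give $\psi\in\psi*\alpha$ iff $\psi\land\alpha$ is consistent. So
an oracle that enumerates a realization enumerates the consistent sentences. The spectrum is
therefore $\mathbf H$, both over arithmetic and in the pure case.
\end{example}

\section{Conclusion}
\label{sec:con}

Over arithmetic and over pure predicate logic, a realizable system of universal postulates
has one of three costs. All three occur for standard systems.

\begin{center}\small
\begin{tabular}{lcc}
System & Arithmetic & Pure logic\\ \hline
preferential, nonmonotonic & no oracle & no oracle\\
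rational, nonmonotonic & PA degree & no oracle\\
rational, Consistency Preservation, Excluded Middle & PA degree & PA degree\\
AGM revision of a variable belief set & $0'$ & $0'$
\end{tabular}
\end{center}

Orderings thus reach well beyond the inference relations for which they were introduced.
Over arithmetic, every realizable system without constants has a cheapest realization that
is read off one rational ordering through a finite table.

The classification concerns the cheapest realization, so a particular construction, such
as rational closure, may cost more. It does not cover infinite sets of premises, relations
sensitive to syntax, or postulates with existential quantifiers inside universal ones.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:order}]
For Part 1, enumerate $\mathcal L$ and order the complete consistent extensions of $T$
lexicographically. Let $m(\alpha)$ be the least one containing $\neg\alpha$, and let
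$m(\alpha)=\infty$ if $\vdash\alpha$. Put $\alpha\le\beta$ iff $m(\alpha)\le m(\beta)$.
Since $m(\alpha\land\beta)=\min(m(\alpha),m(\beta))$, this is a rational ordering. If
$\vdash\alpha\lor\beta$, no extension contains both negations, so the ordering is decisive.
Finally, $\alpha\le\beta$ iff $\vdash\alpha\land\beta$ or
$\neg\alpha\in m(\alpha\land\beta)$. The set of theorems decides this.

For Part 2, let $\vdash_0$ be truth-functional entailment, in which atomic and quantified
sentences count as propositional variables. Enumerate the theorems as $t_1,t_2,\dots$, and
let $A_s$ be the set of $\vdash_0$-consequences of $t_1,\dots,t_s$. The sets $A_s$ are
uniformly recursive, and their union is the set of theorems. Consider the following
conditions on a relation $\sqsubseteq$.
\begin{enumerate}
\item[(a)] It is a decisive rational ordering with respect to $\vdash_0$.
\item[(b)] If $\alpha\in A_s$ and $\alpha\sqsubseteq\beta$, then $\beta\in A_s$.
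\end{enumerate}
Their instances form a recursive list, and each instance concerns finitely many pairs. So
they define a $\Pi^0_1$ class.

Take finitely many instances, with indices at most $s$. Consider the truth assignments to
the propositional variables that occur in them or in $t_1,\dots,t_s$. Let $V_i$ be the set
of those satisfying $t_1,\dots,t_i$. List all the assignments so that each of
$V_s\subseteq\dots\subseteq V_0$ is an initial segment. Compare sentences by the position
of the first assignment that falsifies them, with $\infty$ if there is none. The instances
of (a) hold as in Part 1. Those of (b) hold because $\alpha\in A_i$ iff this position lies
beyond $V_i$. By compactness the class is nonempty, and by F3 it has a member
$\sqsubseteq$ recursive in $X$.

By (b), the theorems form a final segment of $\sqsubseteq$. The relation $\le$ collapses
this segment to a point, so it is transitive and conjunctive. For Dominance, let
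$\alpha\vdash\beta$. Since $\alpha\land(\alpha\to\beta)\vdash_0\beta$, condition (a) gives
$\alpha\sqsubseteq\beta$ or $(\alpha\to\beta)\sqsubseteq\beta$. In the second case $\beta$
is a theorem. In both cases $\alpha\le\beta$.

For decisiveness, suppose that $\vdash\alpha\lor\beta$, that $\alpha\approx\beta$, and
that $\alpha$ is not a theorem. The sentence $\beta'=\beta\lor\neg\alpha$ is equivalent to
$\beta$, so $\alpha\approx\beta'$. Hence $\beta'$ is not a theorem either, and
$\alpha\sqsubseteq\beta'\sqsubseteq\alpha$. But $\vdash_0\alpha\lor\beta'$, so (a) gives
$\vdash_0\alpha$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:extract}]
An embedding of $F_n(\tau)$ is the same as a proper partition $\theta$ of length $n$ such
that, for every symbol $R$ and every word $w$ of length $n$ over its letters,
\begin{equation}\label{eq:emb}
R(\theta[w])\quad\text{iff}\quad\red(w)\in\tau(R).
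\end{equation}

{\em Part 3.} Let $\tau(R)$ consist of the $u\in W_r$ such that $R$ holds of every tuple
covered by $u$. This table is positive. The right-to-left half of (\ref{eq:emb}) holds for
every partition, because $\red(w)$ covers $\theta[w]$. It remains to find a partition of
length $n$ outside the finitely many sets
\[
U_i=\{\theta:\ \vdash\neg\theta_i\}\quad(i\le n),\qquad
U_{R,w}=\{\theta:R(\theta[w])\}\quad(\red(w)\notin\tau(R)).
\]
These are invariant and r.e.\ in $X$. By Lemma~\ref{lem:cover}, it suffices that each of
them omits some partition. The set $U_i$ omits the partition with $\theta_i=\top$. For
$U_{R,w}$, take a tuple $\bar\alpha$ that is covered by $\red(w)$ and of which $R$ fails.
Let $\theta_i=\bar\alpha^{w(i)}$ if $i$ is the first position of the letter $w(i)$, and
$\theta_i=\bot$ otherwise. Then $\theta$ is a partition and $\theta[w]$ is equivalent to
$\bar\alpha$. So $\theta\notin U_{R,w}$.

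\medskip
{\em Parts 1 and 2, first step.} We choose a proper partition $P^l$ of each length
$l\ge1$, and put
\[
L_R=\{w\text{ nonempty}:R(P^{|w|}[w])\}.
\]
For Part 1, any choice will do. For Part 2, we make each $L_R$ closed under nonempty
prefixes.

Start with $P^1=(\top)$. Given $P^l=(\gamma,\theta_2,\dots,\theta_l)$ and a sentence
$\psi$, let
\[
P^l(\psi)=(\gamma\land\neg\psi,\ \theta_2,\dots,\theta_l,\ \gamma\land\psi).
\]
Let $U$ be the set of $\psi$ such that, for some symbol $R$, word $w$ of length $l$ and
letter $c$, the statement $R(P^l(\psi)[wc])$ holds and $R(P^l[w])$ fails. The list of pairs
$(R,w)$ for which $R(P^l[w])$ fails is finite, so $U$ is r.e.\ in $X$. If $\psi$ is
inconsistent, then $P^l(\psi)[wc]$ is equivalent to $P^l[w]$. So every member of $U$ is
consistent.

By F1, choose $\eta\vdash\gamma$ with both $\eta$ and $\gamma\land\neg\eta$ consistent.
Suppose that $U$ contained every consistent sentence of the form $\eta\land\chi$. Then the
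set of sentences consistent with $T+\eta$ would be r.e.\ in $X$. Its complement is r.e., so
$X$ would compute the theorems of $T+\eta$, and hence $0'$ by F1. So there is a consistent
$\psi=\eta\land\chi$ outside $U$. Put $P^{l+1}=P^l(\psi)$. This partition is proper, and
$wc\in L_R$ implies $w\in L_R$ for all $w$ of length $l$.

\medskip
{\em Second step.} Fix $N$ with $N\ge2^r$ for every arity $r$ in the vocabulary. For a
rigid $f:[m]\to[j+1]$ with $j\ge1$, let $f^-$ be the restriction of $f$ to the positions
before the first occurrence of $j+1$. It maps onto $[j]$. Give $f$ the colour
\[
\{(R,u):\ u\in W_r\text{ for the arity $r$ of $R$},\ \ |u|=j,\ \ u\circ f^-\in L_R\},
\]
and give the map onto $[1]$ the empty colour. The number of colours is bounded
independently of $m$. By F4, for large $m$ there is a rigid $h:[m]\to[N+1]$ such that, for
rigid $g$, the colour of $g\circ h$ depends only on the range of $g$.

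For $1\le j\le N$, let $h_j$ be the restriction of $h$ to the positions before the first
occurrence of $j+1$. As $h$ is rigid, $h_j=(g_j\circ h)^-$, where $g_j(x)=\min(x,j+1)$.
Define
\[
\tau_N(R)=\{u\in W_r:u\circ h_{|u|}\in L_R\}.
\]
If $u'$ is a nonempty prefix of $u$, then $u'\circ h_{|u'|}$ is a nonempty prefix of
$u\circ h_{|u|}$. So $\tau_N$ is prefix-closed whenever the sets $L_R$ are.

We show that $F_N(\tau_N)$ embeds. Let $[l]$ be the domain of $h_N$, and put
$\theta_i=\bigvee\{P^l_x:h_N(x)=i\}$ for $i\le N$. This is a proper partition. For a word
$w$ of length $N$, the tuple $\theta[w]$ is equivalent to $P^l[w\circ h_N]$. Write
$w=u\circ g$, where $u=\red(w)$ has length $j$ and $g:[N]\to[j]$ is rigid. Extend $g$ to a
rigid $g^+:[N+1]\to[j+1]$ by $g^+(N+1)=j+1$. Then $(g^+\circ h)^-=g\circ h_N$, and
$g^+\circ h$ has the same colour as $g_j\circ h$. Hence
\[
R(\theta[w])\iff u\circ g\circ h_N\in L_R\iff u\circ h_j\in L_R\iff u\in\tau_N(R),
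\]
which is (\ref{eq:emb}).

There are finitely many tables, so one table $\tau$ equals $\tau_N$ for infinitely many
$N$. By Lemma~\ref{lem:local}.2, every $F_n(\tau)$ embeds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
Let $\Phi$ have $m\ge0$ constants. A {\em shape\/} consists of a {\em main region\/} $0$,
of {\em side regions\/} $1,\dots,p$ with $p\le2^m$, each marked {\em small\/} or {\em
large}, and of a truth value for each constant in each region. A {\em split table\/} $\tau$
consists of a shape and a set $\tau(R,\bar u)\subseteq W_r$ for each symbol $R$ of arity
$r$ and each $\bar u\in W_r^p$ whose entries at small regions have length $1$. It is
positive, or prefix-closed, if all these sets are. There are finitely many split tables.

Let $F_n(\tau)$ be the product, over all regions, of the algebra of subsets of $[1]$ for a
small region and of $[n]$ for any other. The shape interprets the constants. An $r$-tuple
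of elements is a list of words $(w_0,\dots,w_p)$, and $R$ holds of it iff
\[
\red(w_0)\in\tau(R,\red(w_1),\dots,\red(w_p)).
\]
Say that $\tau$ satisfies $\Phi$ if all $F_n(\tau)$ do. As in Lemma~\ref{lem:local}.2,
applied in each factor, it suffices to test a postulate with $v$ variables on
$F_{2^v}(\tau)$. We prove the analogues of Proposition~\ref{prop:upper} and
Theorem~\ref{thm:extract} for split tables. The theorem then follows, with the same four
cases as in Theorem~\ref{thm:arith}.

\medskip
{\em From a split table to a realization.} Let $E$ be a binary symbol of the language. For
$1\le i\le p$, let $\delta_i$ say that $E$ consists of exactly $i$ pairs, all of the form
$(x,x)$, and that all other relations are empty. If region $i$ is small, let $\delta_i$ also
say that the domain has exactly $i$ elements. These sentences are consistent and pairwise
exclusive. Each axiomatizes a decidable theory, by the decidability of monadic logic, and
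the theory is complete if the region is small. The sentence
$\delta_0=\neg(\delta_1\lor\dots\lor\delta_p)$ is consistent. Interpret each constant as
the disjunction of the $\delta_i$ of the regions in which it is true.

By Lemma~\ref{lem:order}.1, each theory $\delta_i$ with $i\ge1$ has a recursive decisive
ordering. So we can compute the profile $u_i$ of a tuple $\bar\alpha$ over $\delta_i$. Over
$\delta_0$, regard the pairs $(R,\bar u)$ as relation symbols and take the ordering given by
Proposition~\ref{prop:upper}. Let $R(\bar\alpha)$ hold iff the profile of $\bar\alpha$ over
$\delta_0$ lies in $\tau(R,u_1,\dots,u_p)$. In each of the three cases of that proposition,
this relation is r.e.\ in $X$. By the argument of Lemma~\ref{lem:local} in each region,
every finite subalgebra containing the $\delta_i$ embeds in some $F_n(\tau)$. So we have a
realization of $\Phi$ if $\tau$ satisfies $\Phi$.

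\medskip
{\em From a realization to a split table.} Take a realization whose relations are r.e.\ in
$X$. Some cell $a$ of the constants is consistent with $q$ (if $m=0$, let $a=\top$). Let
$\mu=a\land q$ be the main region. The side regions are the other consistent cells, together
with $a\land\neg q$ if it is consistent. Mark a side region large if infinitely many
inequivalent sentences imply it, and small otherwise. This determines a shape.

Fix $N$ with $N\ge2^r$ for all arities $r$. Divide side region $i$ into $m_i$ consistent,
pairwise exclusive pieces $\theta^i$. For a small region $m_i=1$. For a large one $m_i$ is
chosen below. For each list $\bar w=(w_1,\dots,w_p)$ of words with $|w_i|=m_i$, let
$R_{\bar w}(\bar\alpha)$ mean that $R$ holds of the tuple with members
\[
(\mu\land\alpha_j)\lor\theta^1[w_1]_j\lor\dots\lor\theta^p[w_p]_j\qquad(j\le r).
\]
These finitely many relations are r.e.\ in $X$ and invariant over the theory $\mu$, which
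contains arithmetic. Theorem~\ref{thm:extract} gives a table $\sigma$ for them. It is
prefix-closed if $X\notin\mathbf H$, and positive if $X\notin\mathbf P$.

Put $N_i=N$ for large regions and $N_i=1$ for small ones. Colour each list of rigid
surjections $f_i:[m_i]\to[j_i]$, $j_i\le N_i$, by the function
\[
(R,\bar u)\longmapsto\sigma(R_{(u_1\circ f_1,\dots,u_p\circ f_p)})
\qquad(\bar u\in W_r^p,\ |u_i|=j_i).
\]
The number of colours is bounded independently of the $m_i$. If the $m_i$ of the large
regions grow fast enough, there are rigid $h_i:[m_i]\to[N_i]$ such that the colour of
$(g_i\circ h_i)_i$ depends only on the ranges of the rigid maps $g_i$. This is the usual
product argument. Apply F4 first in the last coordinate, using as colours the induced
colourings of the earlier coordinates, and continue downwards.

So, for words $w_i$ of length $N_i$, the set $\sigma(R_{(w_i\circ h_i)_i})$ depends only
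on $R$ and the words $\red(w_i)$. Call it $\tau_N(R,\red(w_1),\dots,\red(w_p))$. The split
table $\tau_N$ inherits the closure property of $\sigma$. Divide $\mu$ by an embedding of
$F_N(\sigma)$, and merge the pieces of side region $i$ along $h_i$. This embeds
$F_N(\tau_N)$ in the realization. One split table occurs for infinitely many $N$, and it
satisfies $\Phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closure}]
The closure of a finite set is r.e. Conversely, let $\ev$ be an r.e.\ realization. Let $A$
be the finite subalgebra of $B$ generated by its constants, let $K$ be the restriction of
$\ev$ to $A$, and let $\ev_K$ be the preferential closure of $K$. It suffices to embed every
finite subalgebra $A'\supseteq A$, with the relation $\ev_K$, into $(B,\ev)$ by a map that
fixes $A$.

Let $Z$ be the set of Boolean homomorphisms $e:A'\to B$ that fix $A$. Identify each of them
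with its tuple of values on the atoms of $A'$. Then $Z$ is closed under cases. Let
$\alpha,\beta\in A'$.

First, if $\alpha\ev_K\beta$, then $e(\alpha)\ev e(\beta)$ for all $e\in Z$. Indeed,
choosing an ultrafilter through each atom of $A'$ gives a retraction $B\to A'$. Composing
it with $e$ extends $e$ to $B$. The inverse image of $\ev$ under this extension is
preferential and contains $K$, so it contains $\ev_K$.

Second, if $e(\alpha)\ev e(\beta)$ for all $e\in Z$, then $\alpha\ev_K\beta$. Below each
atom $a$ of $A$, choose an atom $b_a$ of $A'$. Choose it below $\alpha\land\neg\beta$ if
possible, and otherwise below $\neg\alpha$ if possible. Let $e$ send each $b_a$ to $a$ and
the other atoms of $A'$ to $\bot$. Then $e\in Z$. The elements $G=e(\alpha\land\beta)$ and
$D=e(\alpha\land\neg\beta)$ lie in $A$, and the choice of the $b_a$ gives
\[
G\vdash\alpha\land\beta,\qquad\alpha\land\neg\beta\vdash D.
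\]
From $e(\alpha)\ev e(\beta)$ we get $G\lor D\ev G$, and this assertion belongs to $K$.
Right Weakening and Cautious Monotonicity give $G\lor(\alpha\land\neg\beta)\ev_K\beta$.
Applying Or to this and $\alpha\land\beta\ev_K\beta$, we get $\alpha\ev_K\beta$.

So, when $\alpha\nev_K\beta$, the r.e.\ condition $e(\alpha)\ev e(\beta)$ fails for some
$e\in Z$. For each atom $b$ of $A'$, the r.e.\ condition $\vdash\neg e(b)$ fails for the
inclusion map. By Lemma~\ref{lem:cover}, all these conditions fail for a single $e\in Z$.
This $e$ is the required embedding.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:extend}]
If $\top\ev\bot$, then $\ev$ is the total relation, which is rational. Otherwise, add the
hard constraints to $T$. They form a consistent r.e.\ theory, and over this theory $\ev$ is
preferential and satisfies Consistency Preservation \cite[Section 2]{Geo}. So we may assume
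that the theorems are exactly the hard constraints.

We modify the proof of Lemma~\ref{lem:order}.2. Let $K_s$ consist of the first $s$
assertions in an enumeration of $\ev$. Now let $A_s$ be the set of hard constraints of the
preferential closure of $K_s$ over $\vdash_0$. We use two facts from \cite{LM} about a
finite propositional base. Its preferential closure is decidable, uniformly in the base.
Its rational closure is a rational extension with the same hard constraints. Thus the $A_s$
are uniformly recursive and increasing, and their union is the set of theorems. To
conditions (a) and (b), add the following.
\begin{enumerate}
\item[(c)] If $\alpha\ev\beta$ is in $K_s$ and $\neg\alpha\notin A_s$, then
$(\alpha\to\beta)\not\sqsubseteq\neg\alpha$.
\end{enumerate}

Take finitely many instances, with indices at most $s$, and consider the propositional
variables that occur in them or in $K_s$. On these variables, the rational closure of $K_i$
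is given by a ranked set $V_i$ of truth assignments. The sentences true throughout $V_i$
are those in $A_i$. So $V_s\subseteq\dots\subseteq V_0$, and $V_0$ contains all assignments.
Break the ties in each ranking arbitrarily. List $V_s$ in its own order, then
$V_{s-1}\setminus V_s$ in the order of $V_{s-1}$, and so on. Compare sentences as before.
The instances of (a) and (b) hold as before.

For (c), let $\alpha\ev\beta$ be in $K_i$, with $\alpha$ true somewhere in $V_i$. Take the
greatest $j\le s$ such that $\alpha$ is true somewhere in $V_j$. Then $j\ge i$, and the
first assignment in the list that satisfies $\alpha$ is the first such assignment in the
order of $V_j$. It satisfies $\beta$, because $K_i\subseteq K_j$. So $\neg\alpha$ is
falsified strictly earlier than $\alpha\to\beta$, as required.

Hence $X$ computes a relation $\sqsubseteq$ satisfying (a), (b) and (c). As before, it
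yields a decisive ordering $\le$. The relation of $B(\tau_1,\le)$ is rational and preserves
consistency by Example~\ref{ex:first}, so its hard constraints are the theorems. It is
r.e.\ in $X$ by the proof of Proposition~\ref{prop:upper}.2. Finally, if $\alpha\ev\beta$
and $\alpha$ is consistent, then (c) gives $\neg\alpha<\alpha\to\beta$. So this relation
contains $\ev$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AS} U. Andrews and A. Sorbi. Effective inseparability, lattices, and pre-ordering
relations. arXiv:1901.06136.

\bibitem{Ara} T. Arai. Derivability conditions on Rosser's provability predicates. {\em
Notre Dame J. Formal Logic} 31 (1990).

\bibitem{GM} P. G\"ardenfors and D. Makinson. Nonmonotonic inference based on expectations.
{\em Artificial Intelligence} 65 (1994).

\bibitem{Geo} K. Georgatos. Ordering-based representations of rational inference.
arXiv:cs/0007039.

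\bibitem{GR} R. L. Graham and B. L. Rothschild. Ramsey's theorem for $n$-parameter sets.
{\em Trans. Amer. Math. Soc.} 159 (1971).

\bibitem{Joc} C. G. Jockusch. Degrees of functions with no fixed points. In {\em Logic,
Methodology and Philosophy of Science VIII}, North-Holland, 1989.

\bibitem{JS} C. G. Jockusch and R. I. Soare. $\Pi^0_1$ classes and degrees of theories.
{\em Trans. Amer. Math. Soc.} 173 (1972).

\bibitem{KPT} A. S. Kechris, V. G. Pestov and S. Todorcevic. Fra\"{\i}ss\'e limits, Ramsey
theory, and topological dynamics of automorphism groups. {\em Geom. Funct. Anal.} 15 (2005).

\bibitem{KR} D. Klumpp and J. S. Ribeiro. Effective AGM belief contraction: a journey
beyond the finitary realm. arXiv:2409.09171.

\bibitem{KLM} S. Kraus, D. Lehmann and M. Magidor. Nonmonotonic reasoning, preferential
models and cumulative logics. {\em Artificial Intelligence} 44 (1990).

\bibitem{LM} D. Lehmann and M. Magidor. What does a conditional knowledge base entail?
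{\em Artificial Intelligence} 55 (1992).

\bibitem{MNR} W. Marek, A. Nerode and J. Remmel. A theory of nonmonotonic rule systems I.
{\em Ann. Math. Artif. Intell.} 1 (1990).

\bibitem{MLS} A. Mercier, J. Lopez-Wild and E. Spiegel. At the edge of Putnam's program:
limitative results for computable inductive logics. arXiv:2606.00363.

\bibitem{Mon} F. Montagna. Relatively precomplete numerations and arithmetic. {\em J.
Philos. Logic} 11 (1982).

\bibitem{PK} M. B. Pour-El and S. Kripke. Deduction-preserving ``recursive isomorphisms''
between theories. {\em Fund. Math.} 61 (1967).

\bibitem{Ram} F. P. Ramsey. On a problem of formal logic. {\em Proc. London Math. Soc.} 30
(1930).

\bibitem{Rei} R. Reiter. A logic for default reasoning. {\em Artificial Intelligence} 13
(1980).

\bibitem{Sch} J. S. Schlipf. Decidability and definability with circumscription. {\em Ann.
Pure Appl. Logic} 35 (1987).

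\bibitem{Smu} R. M. Smullyan. {\em Theory of Formal Systems}. Princeton University Press,
1961.

\bibitem{TMR} A. Tarski, A. Mostowski and R. M. Robinson. {\em Undecidable Theories}.
North-Holland, 1953.

\end{thebibliography}

\end{document}
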